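\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\conf}{\mathsf{conf}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\ind}{\mathsf{Ind}}
\newcommand{\NB}{\mathtt{NB}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Overfitting a multiclass test set with Chebyshev's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every accuracy reported on a test set leaks information about its labels. Feldman, Frostig and Hardt (2019) proved that, on $n$ test points with $m$ classes, a natural attack turns the accuracies of $k$ random classifiers into a bias of $\Omega(\sqrt{k/(m^2n)})$. Their analysis uses the Berry--Esseen theorem, Poissonization and an appendix of estimates for Poisson distributions. We prove the same bound for the same attack in under a page, using one likelihood computation, the pigeonhole principle and Chebyshev's inequality. The proof gives an explicit constant and removes the requirement that $k$ and $n$ be large. The nearly optimal bias $\Omega(\sqrt{k/(mn)})$, obtained by Acharya and Suresh (2020) with a different attack, follows as a short corollary for $2\le k\le 1+n/(2m)$.
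\end{abstract}

\section{Introduction}

A benchmark's test set is typically used for years, and each new model is designed with the scores of its predecessors in view. For binary labels, $k$ scores on $n$ points are enough to inflate test accuracy by $\Omega(\sqrt{k/n})$ \cite{DFHPRR15,BH15}. Yet a replication of the ImageNet test set found little sign of such adaptive overfitting \cite{RRSS19}.

Feldman, Frostig and Hardt \cite{FFH19} proposed the number of classes $m$ as one explanation. A short union bound shows that, for uniformly random labels, no attack beats random guessing by more than $\tilde O(\max\{\sqrt{k/(mn)},k/n\})$. The harder direction is to show how much an attack can gain. Their main attack, called $\NB$, submits uniformly random classifiers and then gives each point its most likely label. The theorem that bounds its bias from below is the subject of this paper. We do not revisit their upper bound or their second, inefficient attack.

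\subsection{Our contributions}

We give a short, self-contained proof of the point-wise attack theorem of \cite{FFH19} (Theorem~1.2 there, stated formally as Theorem~4.4).

\begin{thm}[Point-wise attack, informal]
\label{thm:intro}
For all $m\ge2$ and $1\le k\le n$, and for every labeling of the test set, the classifier that $\NB$ builds from $k$ queries has expected test accuracy at least
\[
\frac1m+\frac{3}{20}\sqrt{\frac{k}{nm^2}}\,.
\]
\end{thm}

The original theorem has an unspecified constant and assumes $k\ge k_{\min}$ for some $k_{\min}=O(\ln n+m\ln m)$.

Here is the idea. At any given point, some label $a$ is used by $t\ge k/m$ of the queries. Add up the numbers of correct answers of these $t$ queries. The point contributes $t$ to the sum if its label is $a$, and $0$ otherwise. The other points contribute noise with standard deviation at most $t\sqrt{n/k}$. A suitable threshold therefore detects the shift by $t$ with advantage $\Omega(\sqrt{k/n})$. Since $a$ is the true label one time in $m$, this is worth $\Omega(\sqrt{k/n}/m)$ in accuracy. Finally, $\NB$ maximizes likelihood, so it does at least as well as the threshold.

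The binary case of the theorem also gives the right dependence on $m$, once the attacker is free to change the queries.

\begin{cor}[Shortlist-based attack, informal]
\label{cor:intro}
For $2\le k\le 1+n/(2m)$, running $\NB$ on two randomly chosen candidate labels per point gives expected test accuracy $\frac1m+\Omega(\sqrt{k/(nm)})$ with $k$ queries.
\end{cor}

This rate is due to Acharya and Suresh \cite{AS20}, who also cover $k=1$ and, when the test points are known, have a better constant. Only the derivation is new.

\subsection{Related work}

The attack $\NB$ is from \cite{FFH19}, as is the plan of proving its optimality and then analyzing a weaker rule. Our Lemma~\ref{lem:opt} is the uniform-prior case of their optimality theorem, and we include its proof. The difference lies in the weaker rule. Theirs keeps the queries with unusually high accuracy and takes a plurality vote. They use the Berry--Esseen theorem and Chernoff bounds to show that many queries are kept, and Poissonization to make the vote counts independent. The bulk of the work then compares one Poisson count with the maximum of $m-1$ others. Our rule selects queries by the label they give to the point, without looking at their accuracies. The noise is then a single binomial variable, and none of these steps is needed.

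The closest later work is that of Acharya and Suresh \cite{AS20}, who settled the dependence on $m$ asked for in \cite{FFH19open}. (Xu and Liu \cite{XL23} treat the analogous question for robust accuracy.) They split the test set into blocks and learn which of two labels is more common in each block. Their proof consists of a reduction to random labels, lower bounds on the fluctuations of multinomial counts, and a further argument with random blocks when the test points are unknown. It shows that a good attack exists, but it does not bound the bias of $\NB$, because the block queries are not independent. Both this proof and the original one need anti-concentration: a count must be shown to stray from its mean. Ours needs only an \emph{upper} bound on a variance.

Two of our ingredients already appear in \cite{AS20}. Their block attack predicts only two labels per point, a device also used in \cite[Section~5.2]{BR26}. Their attack for large $k$ sums the accuracies of the queries that give a point a particular label, in a regime where the shift dominates the noise. A third ingredient is classical: a variable with small variance puts substantial mass on some short interval. Such bounds go back to L\'evy; see the attribution in \cite[Section~2.2]{Kon26}.

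\section{Preliminaries}

We use the model of \cite{FFH19}. The test set consists of $n$ distinct points with unknown labels $\bar y\in[m]^n$. (Distinctness is implicit in \cite{FFH19}, where a random classifier takes independent values on the test points.) We identify a classifier with its vector of values $\bar q\in[m]^n$ on these points. Querying it returns
\[
\acc_{\bar y}(\bar q)=\frac1n\sum_{i\in[n]}\ind(q_i=y_i).
\]
An attack $\A$ makes $k$ queries and outputs a classifier $\bar z$. Its accuracy is $\acc(\A)=\min_{\bar y}\E[\acc_{\bar y}(\bar z)]$, where the expectation is over the randomness of $\A$. Its bias is $\acc(\A)-1/m$.

We write the queries as the columns of a matrix $Q\in[m]^{n\times k}$ and their accuracies as $\bar\alpha=(\alpha_1,\dots,\alpha_k)$. Row $i$ is denoted by $Q_i$, and the pair $(Q_i,\bar\alpha)$ is the \emph{view} of point $i$. An entry $Q_{i,j}$ is \emph{correct} if it equals $y_i$. An attack is \emph{point-wise} if it computes each query value and the final prediction at a point from the earlier query values at that point, the earlier accuracies and fresh randomness. Such an attack does not need to know the test points.

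\subsection{Random variables and concentration}

A variable with distribution $\Bin(N,p)$ has mean $Np$ and variance at most $Np$. The only tail bound we use is Chebyshev's inequality: $\Pr[|Z-\E Z|\ge u]\le\Var(Z)/u^2$ for all $u>0$.

\section{Test set overfitting attacks}

Section~\ref{sec:nb} contains the entire proof of Theorem~\ref{thm:intro}. Section~\ref{sec:short} deduces Corollary~\ref{cor:intro} from it.

\subsection{Point-wise attack}
\label{sec:nb}

Given a view $(\bar s,\bar\alpha)$, the attack of \cite{FFH19} scores each label $\ell\in[m]$ by
\[
\conf(\ell,\bar s,\bar\alpha)=\prod_{j:\,s_j=\ell}\alpha_j\cdot\prod_{j:\,s_j\ne\ell}\frac{1-\alpha_j}{m-1}
\]
and predicts a label with the highest score (Algorithm~\ref{alg:nb}).

\begin{algorithm}[ht]
\caption{The attack $\NB$ of \cite{FFH19}.}
\label{alg:nb}
\begin{algorithmic}
\STATE Choose $Q\in[m]^{n\times k}$ uniformly at random and query its columns to obtain $\bar\alpha$.
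\STATE For each $i\in[n]$, output a uniformly random maximizer $z_i$ of $\ell\mapsto\conf(\ell,Q_i,\bar\alpha)$.
\end{algorithmic}
\end{algorithm}

We first check that $\NB$ is the maximum likelihood rule, so that we are free to analyze any other rule in its place.

\begin{lem}
\label{lem:opt}
The distribution of the view of a point depends only on that point's label $\ell$. Denote it by $P_\ell$. For every function $g$ from views to labels,
\[
\acc(\NB)\ge\frac1m\sum_{\ell\in[m]}\Pr_{V\sim P_\ell}[g(V)=\ell].
\]
\end{lem}

\begin{proof}
Fix $\bar y$ and $i$. The number $n\alpha_j$ of correct entries in column $j$ is $\Bin(n,1/m)$. Given this number, by symmetry, $Q_{i,j}$ is correct with probability $\alpha_j$ and is otherwise uniform over the $m-1$ wrong labels. The columns are independent, so the view $(\bar s,\bar\alpha)$ has probability
\[
\conf(y_i,\bar s,\bar\alpha)\cdot\prod_{j\in[k]}\Pr[\Bin(n,1/m)=n\alpha_j].
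\]
This proves the first claim, and shows that on view $v$ the attack outputs a label maximizing $P_\ell(v)$. The attack treats all labels alike, so its success probability under $P_\ell$ is the same for every $\ell$, and hence equals $\acc(\NB)$. Averaging over $\ell$ gives
\[
\acc(\NB)=\frac1m\sum_v\max_{\ell}P_\ell(v)\ge\frac1m\sum_vP_{g(v)}(v)=\frac1m\sum_{\ell}\Pr_{V\sim P_\ell}[g(V)=\ell].\qedhere
\]
\end{proof}

It remains to exhibit one good rule $g$.

\begin{thm}
\label{thm:main}
For all $m\ge2$ and $n,k\ge1$,
\[
\acc(\NB)\ge\frac1m+\frac{3}{20\,m}\min\left\{1,\sqrt{\frac kn}\right\}.
\]
\end{thm}

\begin{proof}
Let $r=\max\{1,\sqrt{n/k}\}$. Fix a point $i$ and condition on its row $Q_i=\bar s$, whose distribution does not depend on $\bar y$. As a function of $\bar s$, choose a most frequent label $a$ in $\bar s$ and any label $b\ne a$. Then $a$ occurs $t\ge k/m$ times. The total number of correct entries in the corresponding $t$ columns is
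\[
T=\sum_{j:\,s_j=a}n\alpha_j=t\cdot\ind(y_i=a)+Z,
\]
where $Z$ counts those outside row $i$. The rows are independent, so $Z\sim\Bin(t(n-1),1/m)$ whatever $\bar y$ is. In particular,
\[
\Var(Z)\le\frac{tn}{m}\le\frac{t^2n}{k}\le(tr)^2.
\]
By Chebyshev's inequality, $|Z-\E Z|<2tr$ with probability at least $3/4$. This range is covered by $\lceil4r\rceil\le5r$ half-open intervals of length $t$. Hence there is a threshold $\theta$, depending only on $t,n,m$ and $k$, such that
\[
\Pr[\theta-t\le Z<\theta]\ge\frac{3}{20r}.
\]

Let $g$ output $a$ if $T\ge\theta$ and $b$ otherwise; this is a function of the view. If $y_i=a$, then $g$ is right exactly when $Z\ge\theta-t$. If $y_i=b$, then it is right exactly when $Z<\theta$. For any other label it is wrong. Therefore
\begin{align*}
\sum_{\ell\in[m]}\Pr_{V\sim P_\ell}[g(V)=\ell\mid Q_i=\bar s]
&=\Pr[Z\ge\theta-t]+\Pr[Z<\theta]\\
&=1+\Pr[\theta-t\le Z<\theta]\ \ge\ 1+\frac{3}{20r}.
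\end{align*}
Averaging over $\bar s$ and applying Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\subsection{Shortlist-based attack}
\label{sec:short}

Suppose that the queries use only two candidate labels at each point. A point whose true label is not a candidate is never labeled correctly, so it adds no noise to the accuracies. What remains is a binary problem on about $2n/m$ points. The experiments in \cite{FFH19} take such candidates from a trained model. We draw them at random, as the random relabeling in \cite{AS20} does in effect.

\begin{cor}
For $m\ge2$ and $2\le k\le1+n/(2m)$, there is an efficient point-wise attack $\A$ that makes $k$ queries and satisfies
\[
\acc(\A)\ge\frac1m+\frac{3}{160}\sqrt{\frac{k}{nm}}\,.
\]
\end{cor}

\begin{proof}
Independently for each $i$, let $(Q_{i,1},Q_{i,2})$ be a uniformly random ordered pair of distinct labels, and let $L_i=\{Q_{i,1},Q_{i,2}\}$. Draw $Q_{i,3},\dots,Q_{i,k}$ independently and uniformly from $L_i$. Call point $i$ \emph{live} if $y_i\in L_i$. The number of live points is $N\sim\Bin(n,2/m)$, and the attack learns it because $N=n(\alpha_1+\alpha_2)$. If $N=0$, the attack predicts arbitrarily. Otherwise it discards query $2$ and, at each point $i$, applies the binary $\NB$ rule to the labels in $L_i$, with accuracies $n\alpha_j/N$ for $j\ne2$.

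Condition on the sets $L_1,\dots,L_n$. The entries $Q_{i,j}$ with $j\ne2$ are then independent and uniform on $L_i$, and $n\alpha_j/N$ is the accuracy of query $j$ on the live points. On those points the attack is therefore exactly $\NB$ with two classes and $k-1$ queries. By Theorem~\ref{thm:main}, the expected number of correct predictions is at least
\[
\frac N2+\frac3{40}\min\left\{N,\sqrt{(k-1)N}\right\},
\]
which also holds when $N=0$.

Let $\mu=\E N=2n/m$. The assumption on $k$ gives $\mu/4\ge k-1\ge1$, so Chebyshev's inequality yields $\Pr[N<\mu/4]\le16/(9\mu)<1/2$. When $N\ge\mu/4$, the minimum above equals $\sqrt{(k-1)N}$, which is at least $\frac12\sqrt{kn/m}$ since $k-1\ge k/2$. Thus the expected number of correct predictions is at least $\frac nm+\frac{3}{160}\sqrt{kn/m}$. Dividing by $n$ gives the claim.
\end{proof}

\end{document}
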